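\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Negative complexities are exact rate functions for coloring and hard-core packing on random regular graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rivoire conjectured that the negative complexity returned by the one-step replica symmetry breaking cavity method gives the probability that a sample is unfrustrated. We prove this for the coloring of random $d$-regular graphs on $N$ vertices. If $d$ exceeds an absolute constant, then for every $q\geq3$ the probability of being $q$-colorable is $\exp[N\Sigma_{d,q}+o(N)]$, where $\Sigma_{d,q}$ is the explicit cavity prediction. For the same degrees, the negative branch of the hard-core complexity is the rate function of the whole upper tail of the independence number. At densities between $0.491$ and $1/2$, this last statement holds for every $d\geq3$.
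\end{abstract}

{\small {\bf PACS:} 02.10.Ox - 05.50.+q - 75.10.Nr}

\section{Introduction}

The cavity method describes the optimal configurations of a diluted system as a collection of {\it states}, and calls the exponential growth rate of their number the {\it complexity} \cite{MP}. At the level of one-step replica symmetry breaking (1-{\sc rsb}), the complexity is an explicit function. Its zero is the predicted threshold for typical samples, for instance in graph coloring \cite{MPWZ,KPW}.

Beyond this zero the complexity is negative. Rivoire \cite{R1} conjectured that its extremal value is the exponential rate of the probability that a sample satisfies all its constraints. He checked this by direct counting in examples, such as bipartite graphs, where a rare sample has essentially one solution. He expected it to extend to problems such as coloring, and asked for the distribution of the free energy away from the extremal point; a non-rigorous theory followed in Ref.~\cite{R2}. With three or more colors, direct counting fails. The expected number of colorings overestimates the probability of colorability by an exponential factor, however large the degree is.

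Rigorous work on these models has concentrated on typical graphs. For large $q$, a random $d$-regular graph is typically $q$-colorable if $d\leq(2q-1)\ln q-2\ln2-o(1)$, and typically not if $d\geq(2q-1)\ln q-1+o(1)$ \cite{CEH}. Ayre, Coja-Oghlan and Greenhill \cite{ACG} showed, for all $d,q\geq3$, that it is typically not colorable when the 1-{\sc rsb} complexity is negative. For the hard-core model, the zero of the complexity was identified with the typical independence ratio by Ding, Sly and Sun \cite{DSS} for large $d$, and by Cs\'oka and Harangi \cite{CH} for $d\geq20$. Explicit upper-tail rate functions are known for fully connected Gaussian spin glasses \cite{CGKLM}.

This paper determines the probabilities of the atypical graphs. For all $d$ larger than an absolute constant and all $q\geq3$, we prove that the rate of the probability of $q$-colorability is the 1-{\sc rsb} complexity when the latter is negative, and zero otherwise. For the same degrees, we prove that every point of the negative branch of the hard-core complexity is an exact large deviation rate. The end of that branch is exact for every $d\geq3$.

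The upper bounds come from the interpolation method \cite{FL,BGT,Salez}, as in Ref.~\cite{ACG}. The lower bounds are the new part. We plant a state, represented by a fixed point of warning messages as in Refs.~\cite{CO,DSS}, and bound the number of other states that the planted graph possesses. A second moment calculation would lead to a difficult optimization over overlap matrices. We treat the recovery of the planted state as an inference problem instead, in the spirit of Refs.~\cite{MM,CKPZ}. A concentration argument shows that only solutions of the inference equations which treat all colors alike need be considered, and these can be analyzed by hand.

Sec.~\ref{sec:graphs} fixes the graph ensemble and Sec.~\ref{sec:cavity} defines the complexities. Sec.~\ref{sec:ld} states the two theorems, proves the upper bounds, and reduces the lower bounds to an entropy estimate. Sec.~\ref{sec:planted} bounds this entropy for a general model. The bound is evaluated for coloring in Sec.~\ref{sec:col} and for the hard-core model in Sec.~\ref{sec:hc}. Sec.~\ref{sec:valid} compares the results with the usual stability criteria.

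\section{Random regular graphs and pairings}\label{sec:graphs}

We write $G_N$ for a uniformly random simple $d$-regular graph on $N$ labelled vertices, and $\alpha(G)$ for the size of a largest independent set of $G$. The degree $d\geq3$ is fixed, $k=d-1$, and $N\to\infty$ with $dN$ even.

Give each vertex $d$ numbered {\it ports}. A {\it pairing} is a perfect matching of the $dN$ ports, viewed as a multigraph. A uniform pairing is simple with probability bounded away from zero, and is then distributed as $G_N$ \cite{Wormald}. It therefore suffices to prove upper bounds for uniform pairings, and to prove lower bounds by counting simple pairings. A multigraph with a loop is not colorable, and a vertex with a loop belongs to no independent set. Throughout, $H$ denotes Shannon entropy.

\section{The cavity method}\label{sec:cavity}

Both models are described by a finite set of {\it messages} with a law $P$. A vertex receiving messages $b_1,\dots,b_n$ has a weight $w(b_1,\dots,b_n)$ and an output $o(b_1,\dots,b_n)$. An edge carrying two opposite messages has a symmetric weight $\psi$.

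\medskip\noindent{\it Coloring.} The messages are the $q$ colors, each of probability $p=a/q$, and a symbol $*$ of probability $1-a$. The {\it list} $L$ of a vertex is the set of colors it does not receive, and $w=\one\{L\neq\emptyset\}$. The output is $c$ if $L=\{c\}$, and $*$ otherwise. The weight $\psi$ is $0$ on two equal colors and $1$ on all other pairs.

\medskip\noindent{\it Hard-core model.} The messages are $0$ and $1$, with $P(1)=p$. The output is $1$ if all inputs are $0$, and $0$ otherwise. The weights are $w=\lambda^{o}$ and $\psi(b,b')=\lambda^{-bb'}$, where $\lambda=e^y$ and $y$ is the Parisi parameter.

\medskip
In both cases
\begin{equation}\label{eq:factor}
w(b_1,\dots,b_d)=w(b_2,\dots,b_d)\,\psi\big(o(b_2,\dots,b_d),b_1\big).
\end{equation}
For independent messages of law $P$, put $Z_n=\E w(b_1,\dots,b_n)$ and $Z_e=\E\psi(b_1,b_2)$. The 1-{\sc rsb} cavity equation requires, with $k$ inputs,
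\begin{equation}\label{eq:fp}
\E\big[w\,\one\{o=m\}\big]=Z_k\,P(m)\qquad\text{for every message }m.
\end{equation}

Let $P$ be a solution with full support. A {\it star} is a $d$-tuple $\xi=(b_1,\dots,b_d)$ of positive weight, and the law of stars is $\mu=P^{\otimes d}w/Z_d$. Port $j$ of a star has the {\it label} $\ell_j=(o_j,b_j)$, where $o_j$ is the output of the other $k$ inputs. By Eqs.~(\ref{eq:factor}) and (\ref{eq:fp}), each label has the law $\nu(o,b)=P(o)P(b)\psi(o,b)/Z_e$. This law is invariant under the reversal $\ell=(o,b)\mapsto\bar\ell=(b,o)$. The complexity is
\begin{equation}\label{eq:sigma}
\Sigma=H(\mu)-\frac d2H(\nu)=\ln Z_d-\frac d2\ln Z_e-U,
\end{equation}
where $U=\E_\mu\ln w-\frac d2\E_\nu\ln\psi$.

For coloring, $U=0$. The last expression in Eq.~(\ref{eq:sigma}) then makes sense for every $a\in[0,1]$, and we define
\begin{equation}\label{eq:sigmacol}
\Sigma_{d,q}=\min_{0\leq a\leq1}\left\{\ln\sum_{i=1}^q(-1)^{i-1}\binom qi\Big(1-\frac{ia}q\Big)^d-\frac d2\ln\Big(1-\frac{a^2}q\Big)\right\}.
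\end{equation}
The choice $a=0$ shows that $\Sigma_{d,q}\leq0$.

For the hard-core model, Eq.~(\ref{eq:fp}) determines $\lambda$ from $p\in(0,1)$. With $t=(1-p)^k$, it gives
\[
\lambda=\frac{p(1-t)}{(1-p)t},\qquad Z_d=1+p-t,\qquad Z_e=1-\Big(1-\frac1\lambda\Big)p^2 .
\]
Moreover $U=\rho(p)\ln\lambda$, and the complexity curve is
\begin{equation}\label{eq:sigmahc}
\rho(p)=\frac{p(1-t)+\frac d2pt}{1+p-t},\qquad \Sigma(p)=\ln Z_d-\frac d2\ln Z_e-\rho(p)\ln\lambda .
\end{equation}
This is the curve of Ref.~\cite{R1}, where our $1-p$ is called $p$. One has $\rho(p)<1/2$, because $(1-p)^{d-2}(1+(d-2)p)<1$, and $\rho(p)\to1/2$ as $p\to1$.

\section{Complexity and large deviations}\label{sec:ld}

\begin{theorem}\label{thm:col}
There is an absolute constant $d_0$ such that, for all $d\geq d_0$ and all $q\geq3$,
\[
\lim_{N\to\infty}\frac1N\ln\PP(G_N\text{ is $q$-colorable})=\Sigma_{d,q}.
\]
\end{theorem}

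\begin{theorem}\label{thm:hc}
There is an absolute constant $d_0$ with the following property. Suppose that either $d\geq d_0$ and $\frac{3\ln d}{2d}\leq p<1$, or $d\geq3$ and $\frac{24}{25}\leq p<1$. Then
\[
\lim_{N\to\infty}\frac1N\ln\PP\big(\alpha(G_N)\geq\rho(p)N\big)=\min\{0,\Sigma(p)\}.
\]
\end{theorem}

Taking $a=1$ in Eq.~(\ref{eq:sigmacol}) shows that $\Sigma_{d,q}$ is strictly below the first moment exponent $\ln q+\frac d2\ln(1-1/q)$. Theorem~\ref{thm:col} also has a consequence for typical graphs. The least number of monochromatic edges is exponentially concentrated, by Azuma's inequality \cite{Wormald}. Hence, for $d\geq d_0$, the graph $G_N$ is typically $q$-colorable after deletion of $o(N)$ edges if and only if $\Sigma_{d,q}=0$.

In the first case of Theorem~\ref{thm:hc}, $\rho(p)$ covers an interval from $(\frac32+o(1))\frac{\ln d}d$ to $\frac12$. The typical independence ratio is $(2+o(1))\frac{\ln d}d$ \cite{FrL}, so the whole upper tail is included. In the second case, $\rho(p)$ covers $[0.491,1/2)$.

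\subsection{Upper bounds}

Let $X$ be the indicator of $q$-colorability, or $X=\lambda^{\alpha}$ with $\lambda\geq1$. The proof below uses the random walk scheme of Ref.~\cite{Salez}.

\begin{lemma}\label{lem:up}
For a uniform pairing and any value of $a$ or $p$, the expectation $x_N=\E X$ satisfies $\ln x_N\leq N(\ln Z_d-\frac d2\ln Z_e)+o(N)$.
\end{lemma}

\begin{proof}
Put $\kappa=1/q$ for coloring. For the hard-core model put $\kappa=1-1/\lambda$ and $a=p$. Then $Z_e=1-\kappa a^2$ in both cases. Choose uniformly $i$ disjoint pairs of ports as edges, and $j$ further ports which receive independent messages of law $P$. A message $c$ forbids the color $c$ at its vertex, and in the hard-core model a message $1$ forbids the vertex. Let $x(i,j)$ be the expectation of $X$ for this system, and let $r=dN-2i-j$.

Call a vertex {\it forced} if it has the same color in all colorings, or belongs to all largest independent sets. Let $f$ be the fraction of the $r$ unused ports that lie at forced vertices. One more message multiplies $X$, on average, by $1-\kappa af$. One more edge multiplies it, on average, by at most $1-\kappa f^2+O(1/r)$. For coloring this holds because two random ports are forced to the same color with probability at least $f^2/q-O(1/r)$.

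Set $\bar f=\E[Xf]/\E X$. Jensen's inequality and $(1-\kappa a\bar f)^2\geq(1-\kappa a^2)(1-\kappa\bar f^2)$ give
\[
\ln x(i,j+1)\geq\tfrac12\ln x(i,j)+\tfrac12\ln x(i+1,j)+\tfrac12\ln Z_e-O(1/r).
\]
Start from $(0,dN-r_0)$ with $r_0=\lceil N^{2/3}\rceil$. At each step decrease $j$ by one, and increase $i$ by one with probability $1/2$. Then $r$ is a simple random walk, which stays above $r_0/2$ until $j=0$ with probability $1-o(1)$. Stop when $j=0$ or $r\leq r_0/2$. Since edges can only decrease $X$, we always have $x(i,j)\geq(1-\kappa)^jx_N$. Summing the inequality along the walk yields
\[
\ln x(0,dN-r_0)\geq\ln x_N+\tfrac{dN}2\ln Z_e-o(N).
\]
Finally, $x(0,dN-r_0)\leq(1-\kappa)^{-r_0}x(0,dN)$ and $x(0,dN)=Z_d^N$.
\end{proof}

This is the upper bound of Theorem~\ref{thm:col}. Under the hypotheses of Theorem~\ref{thm:hc} we have $p\geq t$, that is $\lambda\geq1$, and the upper bound follows from Markov's inequality.

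\subsection{Planted samples}\label{sec:plant}

Fix a solution of Eq.~(\ref{eq:fp}) with full support. Consider vectors $(n_\xi)$ of even integers, indexed by stars, which are invariant under permutations of the ports and of the colors, and which give equally many ports the labels $\ell$ and $\bar\ell$. They form a lattice of full rank in a subspace containing $\mu$. Hence, for a set of sizes $N$ with bounded gaps, there is such a vector with sum $N$ and $n_\xi=N\mu(\xi)+O(1)$. For now we use only these sizes.

A {\it state} of a pairing $G$ is an assignment $\sigma$ of stars to the vertices, using each $\xi$ exactly $n_\xi$ times, in which paired ports have reversed labels. Let $\mathcal N(G)$ be the number of states. Stirling's formula gives, for a uniform pairing,
\[
\ln\E\mathcal N=N\Sigma+O(\ln N).
\]
In the {\it planted} ensemble, $(G,\sigma)$ is uniform among all pairings equipped with a state. The law of $G$ then has density $\mathcal N/\E\mathcal N$, and $H(\sigma|G)$ is the planted average of $\ln\mathcal N$.

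\begin{lemma}\label{lem:red}
Suppose that $H(\sigma|G)\leq N\max\{0,\Sigma\}+o(N)$. Then every set of pairings of planted probability at least $1/2$ has uniform probability at least $\exp[N\min\{0,\Sigma\}-o(N)]$.
\end{lemma}

\begin{proof}
In the planted ensemble $\mathcal N\geq1$, and $\mathcal N\geq e^{-\sqrt N}\E\mathcal N$ except with probability at most $e^{-\sqrt N}$. Together with the hypothesis and Markov's inequality, this gives $\ln\mathcal N\leq N\max\{0,\Sigma\}+o(N)$ with planted probability tending to one. On this event the density $\mathcal N/\E\mathcal N$ is at most $\exp[-N\min\{0,\Sigma\}+o(N)]$.
\end{proof}

Two operations cost only a factor $e^{o(N)}$ in such lower bounds. First, we may modify $O(\sqrt N)$ edges of each pairing, since a pairing has $e^{o(N)}$ others within that distance.

Second, we may {\it pad} the graph to reach an arbitrary size $N'$. Choose an admissible $N=N'-(N')^{2/3}+O(1)$, and place a fixed simple $d$-regular graph on the remaining $N'-N$ vertices. If their number is even, take it bipartite. Otherwise $d$ is even; take a bipartite graph, remove $d/2$ disjoint edges, and join their ends to a new vertex. In both cases the added graph is $3$-colorable and has an independent set of size at least $(N'-N-1)/2$.

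\section{The number of states of a planted sample}\label{sec:planted}

\subsection{Reduction to a fixed point}

A {\it channel} $W$ assigns a probability law $W(\cdot|\ell)$ to each label. Draw a star $\xi$ from $\mu$, and then independent observations $y_j$ from $W(\cdot|\bar\ell_j)$, for $1\leq j\leq d$. Let $W'(\cdot|\ell)$ be the law of $(y_2,\dots,y_d)$ given $\ell_1=\ell$.

We call $W$ {\it stationary} if the posterior distribution of a label with prior $\nu$ has the same law whether it is observed through $W$ or through $W'$. For coloring, we also require this law to be invariant under permutations of the colors. For a stationary channel, $W$ and $W'$ are equivalent experiments. In particular, they have the same posterior laws under any prior, and the same total variation and Hellinger distances between rows. Define
\[
\B(W)=H(\xi\,|\,y_1,\dots,y_d)-\frac d2H(\ell_1\,|\,y_1,\dots,y_d).
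\]

\begin{proposition}\label{prop:main}
There is a stationary channel $W$ such that
\[
\limsup_{N\to\infty}\frac1NH(\sigma|G)\leq\B(W).
\]
\end{proposition}

The first step of the proof is the pinning argument of Refs.~\cite{Mont,CKPZ}. The last step applies the edge--star counting inequality, as in Ref.~\cite{BS}, to many replicas.

\begin{proof}
We work in the planted ensemble, along sizes attaining the upper limit.

\medskip\noindent{\it Step 1: hiding edges and revealing vertices.}
Hide each edge independently with probability $\theta=1/\ln N$, and let $F$ be the set of ports of the hidden edges. Let $\V_n$ consist of the visible edges and of $n$ independent uniform vertices together with their stars. Note that $\V_n$ determines $F$.

For a further uniform vertex $v$, the function $h(n)=H(\sigma_v|\V_n,v)$ is bounded and nonincreasing. With $m=\lceil N^{3/4}\rceil$, we can thus fix $n\leq N^{4/5}$ such that $h(n)-h(n+m)=O(N^{-1/20})$. Write $\V=\V_n$. Let $\mu_v$ and $\nu_x$ be the posterior laws, given $\V$, of the star $\sigma_v$ and of the label $\ell_x$ of a port $x$. We have $H(\sigma|G)\leq H(\sigma|\V)+o(N)$, and the following two facts.

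\begin{itemize}
\item[(a)] For fixed $r$ and independent uniform $v_1,\dots,v_r$, the joint posterior of their stars is within $O(N^{-1/40})$ of $\mu_{v_1}\otimes\dots\otimes\mu_{v_r}$, in expected total variation.
\item[(b)] If $H(A|\V)\leq N^{2/3}$, then for an independent uniform $v$, the posterior of $\sigma_v$ given $(\V,A)$ is within $O(N^{-1/40})$ of $\mu_v$, in the same sense.
\end{itemize}
Both follow from Pinsker's inequality. In (a), the expected relative entropy is $\sum_{i<r}[h(n)-h(n+i)]$. For (b), we use
\[
m\,H(\sigma_v|\V,A,v)\geq H(\sigma_{v_1},\dots,\sigma_{v_m}|\V,A,v_1,\dots,v_m)\geq m\,h(n+m)-N^{2/3}.
\]

\medskip\noindent{\it Step 2: the posteriors have a deterministic empirical law.}
Put
\[
\pi_N=\frac1{\theta dN}\sum_{x\in F}\delta_{(\ell_x,\nu_x)}.
\]
We claim that $\pi_N(\varphi)-\E\pi_N(\varphi)\to0$ in probability for every Lipschitz function $\varphi$.

Let $S$ be the whole sample: $G$, $\sigma$, $F$ and the list of revealed vertices. The distance between two samples is the number of ports at which the label, the partner or membership in $F$ differs, plus the number of differing entries in the lists. A $1$-Lipschitz function of $S$ has variance $O(N)$. To see this, start from a fixed assignment of stars and expose in turn the edges, the hiding marks, a uniform relabelling of the vertices, and the list. The usual couplings by switchings and transpositions show that the martingale increments are bounded.

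Suppose that the claim fails. Since $\pi_N(\varphi)$ is bounded in $L^2$, along a subsequence there are $\delta>0$ and two disjoint events, each of probability at least $\delta$, on which the values of $\pi_N(\varphi)$ are separated by $\delta$. By the variance bound and Kantorovich duality, the two conditional laws have a coupling $(S_+,S_-)$ with expected distance $O(\sqrt N)$. Let $(S,S')$ equal $(S_+,S_-)$ with probability $\delta$ and $(S_-,S_+)$ with probability $\delta$. Otherwise let $S=S'$, distributed so that both have the original law. Then
\begin{equation}\label{eq:gap}
\E|\pi_N(\varphi)-\pi'_N(\varphi)|\geq2\delta^2 .
\end{equation}

On the other hand, $H(\V'|\V)$ and $H(\V|\V')$ are $O(\sqrt N\ln N)$, and $\sigma_v\neq\sigma'_v$ with probability $O(N^{-1/2})$ for uniform $v$. By (b), both $\mu_v$ and $\mu'_v$ are on average within $O(N^{-1/40})$ of the posterior of $\sigma_v$ given $(\V,\V')$. The left side of Eq.~(\ref{eq:gap}) is therefore $O(N^{-1/40}/\theta)$, a contradiction.

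Passing to a subsequence, $\pi_N$ converges in probability to a deterministic law $\pi$. Its first marginal is $\nu$. It inherits two properties from $\E\pi_N$: it is invariant under color permutations, and its second coordinate is the conditional law of the first given the second. Let $W(\cdot|\ell)$ be the law of the second coordinate given the first.

\medskip\noindent{\it Step 3: $W$ is stationary.}
Call a vertex {\it isolated} if all its ports are in $F$. Choose a uniform vertex $v$ and condition on its being isolated. The expected number of loops is $O(1)$. Hence the number of isolated vertices with star $\xi$, divided by $\theta^dN$, tends to $\mu(\xi)$ in $L^1$. Likewise, $F$ contains $(1+o(1))\nu(\ell)|F|$ ports of each label $\ell$. Given everything else, the hidden edges are a uniform pairing of $F$ respecting the labels.

Up to $o(1)$ in total variation, the following description therefore holds. The data $\V$ and the labels on $F$ have their unconditioned law. The star $\xi$ of $v$ is independent of them and has law $\mu$. The partners $x_1,\dots,x_d$ of its ports are independent and uniform among the ports of $F$ with labels $\bar\ell_1,\dots,\bar\ell_d$.

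Now average over the labels given $\V$. Fact (a) still applies to ports drawn from $F$, because $\theta^{-d}N^{-1/40}\to0$. Thus the conditional law of $(\xi,x_1,\dots,x_d)$ given $\V$ is, up to $o(1)$ in expected $L^1$ distance,
\[
\mu(\xi)\prod_{j=1}^d\frac{\nu_{x_j}(\bar\ell_j)}{|F|\,\nu(\ell_j)}.
\]
By Step 2, $(\xi,\nu_{x_1},\dots,\nu_{x_d})$ converges in law to $(\xi,y_1,\dots,y_d)$. Let $J\subset\{1,\dots,d\}$. The posterior of $\xi$ given $\V$ and $(x_j)_{j\in J}$ is asymptotically proportional to $\mu(\xi)\prod_{j\in J}\nu_{x_j}(\bar\ell_j)/\nu(\ell_j)$. It converges in law to the posterior given $(y_j)_{j\in J}$, since the normalizing sum is almost surely positive in the limit. Knowing the name of $v$ does not affect this limit. Indeed, with probability $1-o(1)$ the vertex $v$ is unrevealed and no $x_j$ lies at an isolated vertex, and the unrevealed isolated vertices are interchangeable.

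Make the edges at the ports $j\in J$ of $v$ visible again. For $J=\{2,\dots,d\}$, the result is within $o(1)$ of the sample conditioned only on the first port of $v$ lying in $F$, because $\theta\to0$. Under that conditioning, the label of this port and its posterior have the law $\E\pi_N$, by symmetry between ports. Hence $W$ is stationary. For $J=\{1,\dots,d\}$, the result is within $o(1)$ of the unconditioned sample. Hence
\begin{equation}\label{eq:lim}
\frac1N\,\E\Big[\sum_vH(\mu_v)-\frac12\sum_xH(\nu_x)\Big]\longrightarrow\B(W).
\end{equation}

\medskip\noindent{\it Step 4: counting.}
Let $G^-$ be the visible graph and $M=dN-|F|$. Let $\sigma^1,\dots,\sigma^r$ be independent samples from the posterior of $\sigma$ given $\V$. Below, $C$ denotes constants independent of $r$. We have $H(G)\geq H(G|\sigma)\geq\frac{dN}2\ln(dN)-CN$ and $H(G|G^-)\leq\E|F|\ln(dN)\leq CN$. Therefore
\[
H(G^-,\sigma^1,\dots,\sigma^r)\geq\frac{dN}2\ln(dN)-CN+rH(\sigma|\V).
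\]

Let $\hat\mu$ be the empirical law of the $r$-tuples of stars, and $\hat\nu$ that of the $r$-tuples of labels on the ports outside $F$. There are polynomially many choices for $\hat\mu$, then at most $e^{NH(\hat\mu)}$ for the stars, and at most $2^{dN}$ for $F$. Visible edges join reversed tuples of labels, which leaves at most $\exp[\frac M2(\ln M-H(\hat\nu))]$ choices for $G^-$. Comparing with the previous bound,
\[
rH(\sigma|\V)\leq N\,\E\Big[H(\hat\mu)-\frac d2H(\hat\nu)\Big]+CN+o(N).
\]

By (a) for pairs and Chebyshev's inequality, $\hat\mu$ and $\hat\nu$ are within $o(1)$, in probability, of $\frac1N\sum_v\mu_v^{\otimes r}$ and $\frac1{dN}\sum_x\nu_x^{\otimes r}$. By concavity, the second mixture has entropy at least $\frac r{dN}\sum_xH(\nu_x)$. The first has entropy at most $\frac rN\sum_vH(\mu_v)+C\ln(r+1)$, because the empirical counts of $r$ draws from $\mu_v$ are a sufficient statistic for $v$. Divide by $rN$, use Eq.~(\ref{eq:lim}), and let $N$ and then $r$ tend to infinity.
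\end{proof}

\subsection{Surveys}

By Lemma~\ref{lem:red}, our task is to show that every stationary channel satisfies
\begin{equation}\label{eq:goal}
\B(W)\leq\max\{0,\Sigma\}.
\end{equation}
Given $\ell_1=(o,b)$, the law of $b_2,\dots,b_d$ does not depend on $b$. For a stationary channel, the total variation distances thus satisfy
\begin{equation}\label{eq:bug}
\|W(\cdot|o,b)-W(\cdot|o,b')\|\leq\E_\mu\Big[\sum_{j=2}^d\|W(\cdot|b_j,o_j)-W(\cdot|b_j,o'_j)\|\;\Big|\;o_1=o\Big],
\end{equation}
where $o_j$ and $o'_j$ are computed with first input $b$ and $b'$ respectively. In both models we shall deduce that $W(\cdot|o,b)$ depends only on $o$.

Assume this for the rest of the section. An observation may then be replaced by its {\it survey} $\eta$, the posterior law of a message with prior $P$. Let $\E$ refer to independent pairs $(b_j,\eta_j)$ with $b_j$ of law $P$. Put $z_n=\E[w|\eta_1,\dots,\eta_n]$ and $z_e=\E[\psi|\eta_1,\eta_2]$. Stationarity says that, after weighting by $z_k/Z_k$, the survey
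\begin{equation}\label{eq:sp}
\eta'(m)=\E[w\,\one\{o=m\}\,|\,\eta_1,\dots,\eta_k]/z_k
\end{equation}
has the law of $\eta$.

The posterior of a star is $w\prod_j\eta_j(b_j)/z_d$. At one of its ports, the outgoing and incoming messages with their surveys are two independent copies of $(b,\eta)$, weighted by $\psi/Z_e$. The terms $\ln\eta_j(b_j)$ consequently cancel between the two entropies in $\B$, which leaves
\begin{equation}\label{eq:bethe}
\B=\frac{\E[z_d\ln z_d]}{Z_d}-\frac d2\,\frac{\E[z_e\ln z_e]}{Z_e}-U .
\end{equation}
If $\eta$ is constant, the observations are useless and $\B=\Sigma$. If $\eta$ is always a point mass, they determine the star and $\B=0$.

We measure the distance to these two cases by
\[
\tau=\Var\eta(1),\qquad\gamma=\E g(\eta(1)),\qquad\text{where }g(x)=-(1-x)\ln(1-x)\geq x(1-x).
\]
The next lemma covers both models, with $q=1$ for the hard-core model. Let $\Pi_c=\prod_{j\leq d}(1-\eta_j(c))$, and let $\E_1$ be the expectation weighted by $\Pi_1/\E\Pi_1$.

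\begin{lemma}\label{lem:tools}
The overlap $u=\sum_{c=1}^q\eta_1(c)\eta_2(c)$ satisfies
\[
\text{\rm(i)}\ \ \E g(u)\leq g(qp^2)-\tfrac12q\tau^2,\qquad\text{\rm(ii)}\ \ \E g(u)\leq q(2p\gamma-\gamma^2).
\]
{\rm(iii)} If $p\leq1/2$, then under $\E_1$ the variable $\ln\Pi_1$ has mean $-d\gamma/(1-p)$ and variance at most $2dp$.
\end{lemma}

\begin{proof}
For (i), use $g''\leq-1$ and $\E u=qp^2$. The variance of $u$ is at least the sum of the squared entries of the covariance matrix of $(\eta(c))_{c\leq q}$, hence at least $q\tau^2$. For (ii), write $g(x)=x-\sum_{n\geq2}\frac{x^n}{n(n-1)}$, where the coefficients $\frac1{n(n-1)}$ sum to one. Since $\E u^n\geq q(\E\eta(1)^n)^2$, Jensen's inequality gives $\E g(u)\leq qp^2-q(p-\gamma)^2$. For (iii), the factors of $\Pi_1$ remain independent under $\E_1$, and $(1-x)\ln^2(1-x)\leq x$.
\end{proof}

\section{Atypical samples of the two models}

For each model we first prove Eq.~(\ref{eq:goal}), and then convert a planted state into a coloring or an independent set. In the first part, asymptotic notation refers to $d\to\infty$ and is uniform in $q$, $p$ and the channel. In the second part, it refers to $N\to\infty$. The letter $C$ now denotes absolute constants.

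\subsection{Coloring}\label{sec:col}

If $d<2(q-1)\ln(q-1)$, then $G_N$ is $q$-colorable with probability tending to one \cite{KPGW}. Lemma~\ref{lem:up} then gives $\Sigma_{d,q}=0$, and Theorem~\ref{thm:col} holds. We may thus assume $d\geq2(q-1)\ln(q-1)$. With $D=d/q$, this implies $D\to\infty$ and $\ln q\leq(\frac12+o(1))D$.

\subsubsection{The cavity approach}

Let $a\in[0.9,1]$. With $k$ inputs, the mean size of the list is $s=q(1-p)^k\leq e^{-D/3}$. We have $\PP(|L|\geq2)\leq s^2/2$ and $\PP(L\neq\emptyset)\geq s-s^2/2$. Hence the continuous map $a\mapsto\PP(|L|=1\,|\,L\neq\emptyset)$ sends $[0.9,1]$ into $[1-e^{-D/3},1)$; the value $1$ is excluded because $q\geq3$. We choose a fixed point $a$, which solves Eq.~(\ref{eq:fp}). With $\Lambda=-d\ln(1-p)$, we have
\begin{equation}\label{eq:scales}
D-o(1)\leq\Lambda\leq2D,\qquad Z_k\geq Z_d\geq\tfrac12qe^{-\Lambda},\qquad d\,e^{-0.9\Lambda}=o(1).
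\end{equation}

\medskip\noindent{\it Reduction to surveys.}
Let $W$ be stationary. Let $\Delta_1$ and $\Delta_*$ be the largest values of $\|W(\cdot|o,c)-W(\cdot|o,*)\|$ over colors $c$, when $o$ is another color and when $o=*$ respectively. Changing the first input from $*$ to $c$ alters $o_j$ only if the inputs other than $1$ and $j$ miss exactly two colors, one of which is $c$. In that case $o_j$ changes from $*$ to a color.

If $o$ is a color, this forces $b_j$ to be the only input equal to $c$, an event of probability less than one. Eq.~(\ref{eq:bug}) then gives $\Delta_1=0$. If $o=*$, only the terms with $b_j=*$ remain, so that
\[
\Delta_*\leq\frac{k(1-a)\,q(1-2p)^{k-1}}{(1-a)Z_k}\,\Delta_*\leq Cd\,e^{-\Lambda}\Delta_* .
\]
Thus $\Delta_*=0$ for large $d$, and Eqs.~(\ref{eq:sp}) and (\ref{eq:bethe}) apply.

\medskip\noindent{\it A dichotomy.}
By the union bound, $z_d\leq\Pi_1+R$, where $R=\sum_{c\geq2}\Pi_c$. Color symmetry gives
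\[
q(q-1)\operatorname{Cov}(\eta(1),\eta(2))\leq\Var\eta(*)\leq1-a .
\]
Since $\E_1\Pi_2=[1-p+\operatorname{Cov}(\eta(1),\eta(2))/(1-p)]^d$, it follows that $\E_1R\leq2qe^{-\Lambda}$. Let $M=\max\{\ln q-\Lambda,\,-d\gamma/(1-p)\}$. Symmetry, Eq.~(\ref{eq:scales}) and Lemma~\ref{lem:tools}(iii) give
\begin{align*}
\frac{\E[z_d\ln z_d]}{Z_d}&\leq M+2\,\E_1\big(\ln(\Pi_1+R)-M\big)_+\\
&\leq M+2\big[\ln2+\E_1(\ln\Pi_1-M)_++e^{-M}\E_1R\big]\leq M+C\sqrt D .
\end{align*}
On the edge side, $-z_e\ln z_e=g(u)$ and $Z_e=1-qp^2=1-ap$. We apply part (i) or part (ii) of Lemma~\ref{lem:tools}, according to which term attains $M$. In the second case we also use $a/(1-ap)\leq1/(1-p)$. The result is
\[
\B\leq\max\Big\{\Sigma-\frac D4(q\tau)^2,\ -\frac D2(q\gamma)^2\Big\}+C\sqrt D .
\]
If Eq.~(\ref{eq:goal}) fails, then either $q\tau=o(1)$ and $\Sigma\geq-C\sqrt D$, or $q\gamma=o(1)$. We show that $\B=\Sigma$ in the first case and $\B=0$ in the second, so that it cannot fail.

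\medskip\noindent{\it Nearly constant surveys.}
Since $\Sigma\leq\ln q-\Lambda/2$, the first case implies $\Lambda=(2+o(1))\ln q$. In particular $q\to\infty$, $d=q^{1+o(1)}$ and $d\tau=o(\ln q)$. Let $V=q\tau+\Var\eta(*)$ be the total variance of a survey.

Given $n$ surveys, let $Y_c^{n}$, $Y_{cc'}^{n}$ and $Y_*^{n}$ be the conditional probabilities that the list is $\{c\}$, is $\{c,c'\}$, and has at least two elements. Conditioning on the last input gives
\begin{align*}
Y_c^{n}&=(1-\eta_n(c))Y_c^{n-1}+\sum_{c'\neq c}\eta_n(c')Y_{cc'}^{n-1},\\
Y_*^{n}&=Y_*^{n-1}-\sum_c\eta_n(c)\sum_{c'\neq c}Y_{cc'}^{n-1},\qquad z_n=z_{n-1}-\sum_c\eta_n(c)Y_c^{n-1}.
\end{align*}
For $d-3\leq n\leq d$ we have
\begin{align*}
\E(Y_c^n)^2&\leq[(1-p)^2+\tau]^n\leq q^{o(1)}e^{-2\Lambda},\\
\E(Y_{cc'}^n)^2&\leq[(1-2p)^2+4\tau]^n\leq q^{o(1)}e^{-4\Lambda}.
\end{align*}
For real numbers $f_c$, the variance of $\sum_cf_c\eta(c)$ is at most $\min\{V,p\}\sum_cf_c^2$. If all $f_c$ equal one, it is $\Var\eta(*)\leq V$. The Efron--Stein inequality now gives, for $n\in\{k-1,k\}$,
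\begin{align*}
\sum_c\Var Y_c^n&\leq q^{o(1)}dV\big(e^{-2\Lambda}+q^2e^{-4\Lambda}\big),\qquad\Var Y_*^k\leq q^{o(1)}dVq^3e^{-4\Lambda},\\
\Var z_k&\leq d\Big[V(\E Y_1^{k-1})^2+p\sum_c\Var Y_c^{k-1}\Big].
\end{align*}
Each of these is at most $q^{o(1)}dVe^{-2\Lambda}\leq q^{-1+o(1)}VZ_k^2$. By Eq.~(\ref{eq:sp}),
\[
V=\frac1{Z_k}\,\E\Big[z_k\sum_m\big(Y_m^k/z_k-P(m)\big)^2\Big],
\]
and $Y_m^k-P(m)z_k$ has mean zero. We split according to whether $z_k\geq Z_k/2$. Where this fails, we bound the sum by $2$ and use Chebyshev's inequality. This gives
\[
V\leq\frac8{Z_k^2}\Big(\sum_m\Var Y_m^k+\Var z_k\Big)\leq q^{-1+o(1)}V .
\]
Hence $V=0$ and $\B=\Sigma$.

\medskip\noindent{\it Nearly frozen surveys.}
Let $\epsilon$ be the probability that two independent draws $b,b'$ from the same random survey differ. In the second case $\epsilon\leq2q\gamma=o(1)$. By symmetry, $\PP(b=c\neq b')\leq\epsilon/q$ for every color $c$. Any rule for guessing a message from its survey errs with probability at least $\epsilon/2$. By stationarity, the same is true of any rule for guessing the output from $\eta_1,\dots,\eta_k$, conditionally on $L\neq\emptyset$.

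Consider the following rule. Draw $b'_j$ from $\eta_j$, independently for each $j$, and let $n'_c$ be the number of draws equal to $c$. Guess $c$ if it is the unique minimizer of $n'_c$, and guess $*$ otherwise.

If $|L|\geq2$, an error requires two colors of $L$, one of which is drawn. This has probability at most $q^2k(\epsilon/q)(1-2p)^{k-1}$.

If $L=\{c\}$, an error requires a color $c'$ that occurs among the $b_j$ and has $n'_{c'}\leq n'_c$. Some input must then be {\it faulty}, meaning that $b'_j=c$ or $b_j=c'\neq b'_j$. Bound the indicator of $n'_{c'}\leq n'_c$ by $20^{n'_c-n'_{c'}}$, which is a product over the inputs. On the event $b_j\neq c$, faulty values contribute at most $40\epsilon/q$ to the expectation of one factor. The other values contribute at most $1-2p+p/20$. For small $\epsilon$ the total is at most $1-1.9p$, so this kind of error has probability at most $q^2k(40\epsilon/q)(1-1.9p)^{k-1}$.

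Dividing by $Z_k$, we find $\epsilon/2\leq Cd\,e^{-0.9\Lambda}\epsilon$. By Eq.~(\ref{eq:scales}), $\epsilon=0$ and $\B=0$. This completes the proof of Eq.~(\ref{eq:goal}).

\subsubsection{A combinatorial approach}

We color each vertex of a planted sample from its list. If an edge carries the message $c$, its sender has the list $\{c\}$ and $c$ is not in the list of its receiver. The only edges that can be monochromatic are therefore those labelled $(*,*)$ whose ends have intersecting lists. Call them {\it open}. Their ends have lists of size at least two, so a forest of open edges can be colored greedily.

We count paths and cycles of open edges, with a color common to both ends marked on each edge. Given $\sigma$, any $l\leq\ln^2N$ disjoint pairs of $(*,*)$-ports are all edges with probability $[(1+o(1))dN\nu(*,*)]^{-l}$, and $\nu(*,*)\geq(1-a)^2$. Given the previous mark $c$, the number of choices for the next vertex, its two ports and the next mark is at most $1+o(1)$ times
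\[
Nd^2\,\E_\mu\big[|L|\,\one\{b_1=b_2=*,\ c\in L,\ |L|\geq2\}\big]\leq Nd^2\,\frac{2q(1-a)^2(1-2p)^{d-2}}{Z_d}.
\]
Each further edge thus multiplies the expected count by at most $Cd\,e^{-\Lambda}$, which is below $1/2$ for large $d$. With probability tending to one, there is no open path of length $\lfloor\ln^2N\rfloor$. The expected number of shorter open cycles is $O(1)$, and so is the expected number of loops and repeated edges.

With probability tending to one, the planted graph therefore has a coloring in which at most $\sqrt N$ edges are monochromatic or repeated. Let $vv'$ be such an edge. Since $q\geq3$, there are distinct colors $c$ and $c'$ which differ from the colors of $v$ and $v'$ respectively. A linear number of edges are labelled $(c,c')$, and these join vertices of colors $c$ and $c'$. Switching $vv'$ with such an edge far from it removes the defect and creates no new one.

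At most $\sqrt N$ switchings thus give a simple $q$-colorable graph. Proposition~\ref{prop:main}, Lemma~\ref{lem:red} and padding yield
\[
\liminf_{N\to\infty}\frac1N\ln\PP(G_N\text{ is $q$-colorable})\geq\min\{0,\Sigma\}\geq\Sigma_{d,q}.
\]
With Lemma~\ref{lem:up}, this proves Theorem~\ref{thm:col}.\qed

\subsection{Hard-core model}\label{sec:hc}

\subsubsection{The cavity approach}

Let
\[
\chi=\frac{k^2p(1-p)^{k-1}}{1-t}.
\]
Thus $\chi/k$ is the probability that exactly one of $k$ inputs equals $1$, given that at least one does. Under either hypothesis of Theorem~\ref{thm:hc}, we have $\chi<1/4$. For $\Delta_o=\|W(\cdot|o,0)-W(\cdot|o,1)\|$, Eq.~(\ref{eq:bug}) reads $\Delta_1\leq k\Delta_0$ and $\Delta_0\leq(\chi/k)\Delta_1$. Both therefore vanish, and a stationary channel consists of two laws $W_0$ and $W_1$.

\medskip\noindent{\it The range $p\geq1/2$.}
Put $s=\sqrt{1-p}$, and let $\beta=\int\sqrt{dW_0\,dW_1}$ be the Hellinger affinity. The channel $W'$ is given by
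\[
W'_1=W_0^{\otimes k},\qquad tW'_1+(1-t)W'_0=\big(s^2W_0+pW_1\big)^{\otimes k}.
\]
The function $x\mapsto\sqrt{s^2+px^2}$ is convex, with values $s$ at $0$ and $1$ at $1$. Hence $|\sqrt{s^2+px^2}-1|\geq(1-s)|x-1|$ for $x\geq0$. It follows that $W_0$ and $s^2W_0+pW_1$ have affinity at most $1-(1-s)^2(1-\beta)$. Concavity of the affinity gives the first inequality below. Subadditivity of the square root, applied to the mixture $W'_0$, gives the second:
\begin{equation}\label{eq:aff}
\beta\leq\big[1-(1-s)^2(1-\beta)\big]^k,\qquad\beta\leq\frac{(s+\beta)^k-s^k}{\sqrt{1-t}}.
\end{equation}

For $p\geq1/2$ and large $d$, the first inequality forces $\beta=1$ or $\beta=o(1)$. In the latter case the second forces $\beta=0$.

For $p\geq24/25$ and any $d\geq3$, we have $s\leq1/5$. The first inequality gives $\beta\leq(0.36+0.64\beta)^2$, so $\beta=1$ or $\beta\leq0.32$. In the latter case the numerator in the second inequality is at most $0.72\beta$ if $k=2$, and at most $k(0.52)^{k-1}\beta\leq0.82\beta$ if $k\geq3$. Since $t\leq1/625$, again $\beta=0$.

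The values $\beta=1$ and $\beta=0$ give $\B=\Sigma$ and $\B=0$ respectively, so Eq.~(\ref{eq:goal}) holds.

\medskip\noindent{\it The range $\frac{3\ln d}{2d}\leq p\leq\frac12$.}
Put $D=dp$ and $\Lambda=-d\ln(1-p)\in[D,2D]$. Here $dt=o(1)$ and
\[
\lambda=(1+o(1))\,pe^{\Lambda}\to\infty,\qquad\rho=(1+o(1))\frac p{1+p}.
\]
We have $z_d\leq1+\lambda\Pi_1$ and $\lambda\E\Pi_1\leq p$, so $\E[z_d\ln z_d]\leq p\,[1+\E_1\ln(1+\lambda\Pi_1)]$. Since $g(x)/x$ is uniformly continuous on $(0,1]$, we also have $-z_e\ln z_e=g((1-1/\lambda)u)\leq g(u)+o(1)u$. Lemma~\ref{lem:tools}(iii) and Eq.~(\ref{eq:bethe}) give
\[
\B\leq\frac p{1+p}\Big(\ln\lambda-\frac{d\gamma}{1-p}\Big)_++\frac d2\,\frac{\E g(u)}{1-p^2}-\frac p{1+p}\ln\lambda+o(pD).
\]
In the same way,
\begin{equation}\label{eq:sighc}
\Sigma=-\frac d2\ln(1-p^2)-\frac p{1+p}\ln\lambda+o(pD)\leq\frac p{1+p}\Big(\ln d-\frac D2\Big)+o(pD),
\end{equation}
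where we used $(1+p)\ln(1+p)+(1-p)\ln(1-p)\geq p^2$. Applying Lemma~\ref{lem:tools}(i) if the positive part vanishes, and (ii) otherwise, we obtain
\[
\B\leq\max\Big\{\Sigma-\frac d4\tau^2,\ -\frac d2\gamma^2\Big\}+o(pD).
\]
If Eq.~(\ref{eq:goal}) fails, then either $\tau=o(p)$ and $\Sigma\geq-o(pD)$, or $\gamma=o(p)$. Write $x_j=\eta_j(1)$ and $\Pi=\prod_{j\leq k}(1-x_j)$. Then $\eta'(1)=\lambda\Pi/z_k$ and $z_k=1+(\lambda-1)\Pi\geq1$.

In the first case, Eq.~(\ref{eq:sighc}) gives $D=O(\ln d)$, hence $d\tau=o(\ln d)$. Since $\lambda t\leq2p$, stationarity yields
\[
\tau=\frac1{Z_k}\E\frac{(\lambda\Pi-pz_k)^2}{z_k}\leq\lambda^2\Var\Pi\leq4p^2\big(e^{4d\tau}-1\big)\leq d^{-1+o(1)}\tau .
\]
Thus $\tau=0$ and $\B=\Sigma$.

In the second case, let $K=\E\sqrt{x_1(1-x_1)}$. By the Cauchy--Schwarz inequality,
\[
\E\sqrt{1-x_1}\leq1-p+\E\big[x_1\sqrt{1-x_1}\big]\leq1-p+\sqrt{p\gamma}.
\]
Stationarity and the bound $\sqrt{1-\Pi}\leq\sum_j\sqrt{x_j}$ give
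\[
K=\frac{\sqrt\lambda}{Z_k}\,\E\sqrt{\Pi(1-\Pi)}\leq\sqrt\lambda\,k\big(1-p+o(p)\big)^{k-1}K\leq\sqrt d\;e^{-D/2+o(D)}K .
\]
Since $\sqrt d\leq e^{D/3}$, we get $K=0$ and $\B=0$. So Eq.~(\ref{eq:goal}) holds in this range too.

\subsubsection{A combinatorial approach}

In a planted sample, let $I$ be the set of vertices receiving no message $1$, and $I'$ the set of those receiving exactly one. A neighbor of a vertex of $I$ receives $1$ from it and returns $0$, so it receives at least two messages $1$. Hence $I$ is independent and has no neighbor in $I'$. By Eq.~(\ref{eq:sigmahc}),
\[
|I|+\tfrac12|I'|=\rho(p)N+O(1).
\]

The edges labelled $(1,1)$ form a perfect matching of $I'$. Each matched pair has $2k$ further ports, all labelled $(0,0)$. A fraction $\chi/k+o(1)$ of all the $(0,0)$-ports lie in $I'$. Contract the pairs and count paths as in Sec.~\ref{sec:col}: each further edge multiplies the expected count by at most $2\chi+o(1)<1/2$. With probability tending to one, the graph induced on $I'$ thus becomes a forest after deletion of $\sqrt N$ vertices. At least half of the vertices of this forest can be added to $I$.

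Loops and repeated edges are removed by switchings, each of which costs at most two vertices of the independent set. We obtain a simple graph with $\alpha\geq\rho(p)N-O(\sqrt N)$. Since $\rho(p)<1/2$, the padding of Sec.~\ref{sec:plant} more than makes up the deficit. Proposition~\ref{prop:main} and Lemma~\ref{lem:red} give the lower bound of Theorem~\ref{thm:hc}, which completes its proof.\qed

\subsection{Validity of the 1-{\sc rsb} approach}\label{sec:valid}

A 1-{\sc rsb} solution is usually tested against two kinds of instabilities \cite{MPR}. On this basis, Ref.~\cite{R1} expected corrections to the hard-core prediction at every finite $y$. Theorem~\ref{thm:hc} shows that the rate function has no such correction on a whole terminal arc of the curve, for every $d\geq3$.

The proof suggests why. The instability of the second kind is the proliferation of changed messages. Its absence is needed, and enters through Eq.~(\ref{eq:bug}) as the condition $\chi<1$. The instability of the first kind says that the constant survey is a repelling fixed point of Eq.~(\ref{eq:sp}), so that a little information about the planted state is amplified. When $\Sigma<0$ this does no harm. What we need is precisely that a rare graph determines its state, up to $e^{o(N)}$ choices.

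\section{Conclusion}

For random regular graphs of large degree, we have shown that the negative complexities of the coloring and hard-core models are exact large deviation rates. Theorem~\ref{thm:col} gives, in particular, the number of $q$-colorable $d$-regular graphs up to a factor $e^{o(N)}$.

We have not computed $d_0$. For smaller degrees, nothing is proved here about lower bounds for coloring, or about the hard-core curve at $p<24/25$. Proposition~\ref{prop:main} holds for all degrees, however, and reduces the entropy estimate to Eq.~(\ref{eq:goal}), which does not involve $N$. When $\Sigma_{d,q}=0$, we obtain colorability with probability $e^{-o(N)}$, and not with probability tending to one. Finally, in Erd\H{o}s-R\'enyi graphs the degrees themselves carry information about the planted state. The constant survey is then no longer a fixed point, and a different formula may be needed near the threshold.

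\end{document}
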